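# A SHORT PROOF OF THE BENCI–RABINOWITZ CRITICAL POINT THEOREM

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the linking theorem of Benci and Rabinowitz. It concerns functionals $f(u)=\frac12(Lu,u)+b(u)$ on a Hilbert space $E_1\oplus E_2$, where $L$ is bounded, self-adjoint and preserves the splitting, $b$ is weakly continuous and uniformly differentiable on bounded sets, and a boundedness condition of Palais–Smale type holds. On any fixed ball, $f'$ is almost tangent to $E_1\oplus F$ for a suitable finite dimensional $F\subset E_2$. Gradient steps parallel to this subspace then replace the special deformations and minimax classes of the earlier proofs. For the two standard linking configurations, Brouwer's fixed point theorem replaces the Leray–Schauder degree.

*AMS Subject Classifications:* 58E05, 47J30.

*Key words:* strongly indefinite functional, linking, almost invariant subspace, gradient descent.

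## Introduction

In [1], Benci and Rabinowitz obtained critical points for functionals whose quadratic part may be positive on one infinite dimensional subspace and negative on another. Their theorem has become a standard tool for Hamiltonian and elliptic systems. Our purpose is to prove it more simply, under the original hypotheses.

Throughout, $E$ is a real Hilbert space, not necessarily separable, and is the orthogonal sum of closed subspaces $E_1$ and $E_2$. The corresponding projections are $P_1$ and $P_2$. We write $B_r$ for the closed ball of radius $r$ about $0$, and identify derivatives with gradients. The best known form of the theorem is the following.

**Theorem 0.1** ([1, Theorem 0.1]): *Assume that $f\in C^1(E,\mathbb R)$ has these properties.*

$(f_1)$ *$f(u)=\frac12(Lu,u)+b(u)$, where $L=L_1P_1+L_2P_2$ and each $L_i$ is a bounded self-adjoint operator on $E_i$.*

$(f_2)$ *$b(u_m)\to b(u)$ whenever $u_m\rightharpoonup u$, and $b$ is uniformly differentiable on every ball.*

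$(f_3)$ *Every sequence with $\sup_m f(u_m)<\infty$ and $f'(u_m)\to0$ is bounded.*

$(f_4)$ *For some unit vector $e\in E_1$ and numbers $r_1>\rho>0$, $r_2>0$ and $\alpha>\omega$, the sets*
$$S=\partial B_\rho\cap E_1,\qquad Q=\{re:0\le r\le r_1\}\oplus(B_{r_2}\cap E_2)$$
*satisfy $f\ge\alpha$ on $S$ and $f\le\omega$ on $\partial Q$.*

*Then $f$ has a critical value $c$ with $\alpha\le c\le\sup_Qf$.*

**Remarks 0.2:** The boundary $\partial Q$ is taken in $\operatorname{span}\{e\}\oplus E_2$. Uniform differentiability on $B_R$ means that for each $\varepsilon>0$ there is a $\delta>0$ such that
$$|b(u+w)-b(u)-(b'(u),w)|\le\varepsilon\|w\|\quad\text{if } u,\,u+w\in B_R,\ \|w\|\le\delta .$$
The quadratic part of $f$ has remainder $\frac12(Lw,w)$, so $f$ shares this property. Since balls are weakly sequentially compact, $f$ is also bounded on each of them.

Theorem 0.1 is a case of [1, Theorem 1.4], in which $S$ and $\partial Q$ are only assumed to link in an abstract sense. We prove that theorem as well. Its difficulty is that linking gives information only about homotopies whose $E_2$ component is a compact perturbation of $P_2$. Because of $L_2$, a gradient deformation is in general not of this kind.

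The proof in [1] overcomes this in three stages. It constructs a deformation from maps of the form "homeomorphism plus compact", takes a minimax over composites of such maps, and converts each composite by induction into a homotopy to which linking applies. The Leray–Schauder degree then shows that the concrete sets link. Maia and Soares [2] follow the same plan for Cerami sequences. The simplest earlier proof known to us is that of Rabinowitz [3, Theorem 5.29]. It builds a special pseudogradient flow and shows that it has the form $e^{\theta(t,u)L}u+K(t,u)$ with $K$ compact. It still needs a minimax class of such maps, their conversion, and the degree. Kryszewski and Szulkin [4] dispense with compactness of $b'$, but they assume a semicontinuity property of $f$ and introduce a further degree theory.

Our argument has none of the three stages. We move points only in the directions of $X=E_1\oplus F$, where $F\subset E_2$ is finite dimensional and $S\subset X$. Linking applies to such a deformation as it stands. Moreover, *a point that ends in $S$ must have started in $X$*, so $f$ has to be decreased only on $X$. The distance that points must travel can be bounded before $F$ is chosen. Hence it is enough to make $f'$ almost tangent to $X$ on one ball, and the spectral theorem does this in a few lines. No differential equation or partition of unity is needed.

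Several ingredients have earlier sources. Galerkin methods for indefinite functionals precede [1]; see [5]. Their abstract versions usually assume a condition $(PS)^*$ on a sequence of subspaces, as in [6]. Fixing the ball first makes such an assumption unnecessary. The closest precedent we know is in Conley index theory, where a field "$L$ plus compact" is compressed, on a fixed bounded set, to an invariant subspace (Gęba, Izydorek and Pruszko [7]) or an almost invariant one (Khandhawit [8]). Our construction of $F$ is the first step in the proof of the Weyl–von Neumann theorem [9]; see also [10]. The use of discrete gradient steps comes from [1], and so does the argument for Lemma 1.5(b). Lemma 1.5(a) is classical [11]. Our contribution is the reduction of the linking theorem to these ingredients.

Beyond basic Hilbert space theory, we quote only two results.

* *Brouwer's theorem:* a continuous map of a closed finite dimensional ball into itself has a fixed point.
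* *The spectral theorem* [12], in this form: a bounded self-adjoint operator is a limit in norm of finite sums $\sum_j\lambda_j\Pi_j$, where the $\lambda_j$ are real and the $\Pi_j$ are mutually orthogonal projections whose sum is the identity.

In §1 we prove the general theorem for bounded $Q$, which is the case that the proof in [1] treats, and deduce Theorem 0.1 and its saddle point companion. A short supplement, §2, removes the boundedness of $Q$. The minimax formula for a critical value given in [1, Theorem 1.29] is neither used nor reproved.

## §1. The critical point theorems

We first recall the notion of linking from [1]. There $S$ and $Q$ are Hilbert manifolds and $\partial Q$ is the boundary of $Q$. For us they may be any three subsets of $E$.

Let $\Sigma$ consist of the $\Phi\in C([0,1]\times E,E)$ such that $\Phi_0=I$ and each $P_2(\Phi_t-I)$ is compact, that is, maps bounded sets to relatively compact sets. The sets $S$ and $\partial Q$ *link* if every $\Phi\in\Sigma$ with $\Phi_t(\partial Q)\cap S=\emptyset$ for all $t$ satisfies $\Phi_t(Q)\cap S\neq\emptyset$ for all $t$.

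We shall need only one consequence of this. Call $G\in C(E,E)$ *admissible* if it fixes each point of $\partial Q$, and $P_2(G-I)$ maps each bounded set into a bounded subset of some finite dimensional subspace. The property we use is
$$G(Q)\cap S\ne\emptyset\quad\text{for every admissible }G.\tag{1.1}$$

**Lemma 1.2:** *If $S$ and $\partial Q$ are disjoint and link, then (1.1) holds.*

**Proof:** If $G$ is admissible, the homotopy $\Phi_t=(1-t)I+tG$ belongs to $\Sigma$ and fixes $\partial Q$. Hence $\Phi_1(Q)$ meets $S$. ∎

For the two standard configurations, (1.1) can be checked directly.

**Lemma 1.3:** *Property (1.1) holds in each of the following cases.*

(a) *$S$, $Q$ and $\partial Q$ are the sets in $(f_4)$.*

(b) *$Q=B_r\cap E_2$, $\partial Q=\partial B_r\cap E_2$ and $S=v+E_1$, where $r>0$ and $v\in Q$.*

**Proof:** Let $G$ be admissible. Choose a finite dimensional subspace $F\subset E_2$ containing $P_2(G-I)(Q)$, and in case (b) also containing $v$. Put
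$$
\begin{aligned}
&\text{(a)}\quad Y=\operatorname{span}\{e\}\oplus F, && y=\rho e, && \psi(u)=\|P_1G(u)\|\,e+P_2G(u);\\
&\text{(b)}\quad Y=F, && y=v, && \psi(u)=P_2G(u).
\end{aligned}
$$
In both cases $y\in Q\cap Y$, and $\psi(u)=y$ means that $G(u)\in S$. The map $\psi$ sends the compact set $Q\cap Y$ into $Y$. It fixes the boundary of this set in $Y$, because that boundary lies in $\partial Q$.

Extend $\psi$ from $Q\cap Y$ to $Y$ by the identity. Then $u\mapsto y+u-\psi(u)$ is a continuous map of $Y$ into itself with bounded range. By Brouwer's theorem it has a fixed point $u$, so $\psi(u)=y$. This point lies in $Q$, since otherwise $u=\psi(u)=y\in Q$. ∎

We can now state the general result.

**Theorem 1.4:** *Let $f\in C^1(E,\mathbb R)$ satisfy $(f_1)$–$(f_3)$. Let $S,Q,\partial Q\subset E$, $v\in E_2$ and $\alpha>\omega$ be such that*

(i) *$S\subset v+E_1$ and $f\ge\alpha$ on $S$;*

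(ii) *$f\le\omega$ on $\partial Q$;*

(iii) *$S$ and $\partial Q$ link or, more generally, (1.1) holds.*

*Then $f$ has a critical value $c\ge\alpha$. If $Q$ is bounded, one can take $c\le\sup_Qf$.*

Conditions (i) and (ii) make $S$ and $\partial Q$ disjoint, so by Lemma 1.2 we may assume (1.1). The proof has three steps: a compactness lemma, the choice of a subspace, and descent parallel to that subspace. Hypotheses $(f_1)$–$(f_3)$ are in force from now on.

**Lemma 1.5:** (a) *If $u_m\rightharpoonup u$, then $b'(u_m)\to b'(u)$. In particular, $b'(B_R)$ is compact for every $R$.*

(b) *If $f(u_m)\to c\in\mathbb R$ and $f'(u_m)\to0$, then $c$ is a critical value of $f$.*

**Proof:** (a) Let $d_m=b'(u_m)-b'(u)$. If the claim fails, then along a subsequence $\|d_m\|\ge3\varepsilon>0$ and $w_m=d_m/\|d_m\|\rightharpoonup w$. Uniform differentiability gives a $\delta>0$, independent of $m$, such that
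$$3\varepsilon\delta\le(d_m,\delta w_m)\le\big[b(u_m+\delta w_m)-b(u_m)\big]-\big[b(u+\delta w_m)-b(u)\big]+2\varepsilon\delta .$$
Both brackets tend to $b(u+\delta w)-b(u)$, a contradiction.

(b) By $(f_3)$ we may assume $u_m\rightharpoonup u$. By (a), $Lu_m=f'(u_m)-b'(u_m)$ converges in norm to $-b'(u)$. Its weak limit is $Lu$, so $f'(u)=0$. The norm convergence also gives $(Lu_m,u_m)\to(Lu,u)$, whence $f(u)=c$. ∎

The next lemma takes the place of the special classes of deformations in [1] and [3].

**Lemma 1.6:** *Let $R,\varepsilon>0$. Every finite dimensional subspace $F_0\subset E_2$ lies in a finite dimensional subspace $F\subset E_2$ such that, with $X=E_1\oplus F$,*
$$\operatorname{dist}(f'(u),X)\le\varepsilon\quad\text{for all }u\in X\cap B_R.\tag{1.7}$$

**Proof:** The set $P_2b'(B_R)$ is compact. After enlarging $F_0$, we may assume that each of its points is within $\varepsilon/2$ of $F_0$. By the spectral theorem, choose $A=\sum_{j=1}^n\lambda_j\Pi_j$ on $E_2$ with $\|L_2-A\|\le\varepsilon/(2R)$. Set
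$$F=\Pi_1F_0+\dots+\Pi_nF_0 .$$
This space is finite dimensional, contains $F_0$, and is invariant under $A$. For $u\in X\cap B_R$,
$$f'(u)=\big[P_1f'(u)+AP_2u\big]+(L_2-A)P_2u+P_2b'(u).$$
The bracket lies in $X$, and each of the other two terms is within $\varepsilon/2$ of $X$. ∎

**Proposition 1.8:** *Let $\omega<\alpha\le M$, and suppose $f$ has no critical value in $[\alpha,M]$. Then there is a $T>0$ with the following property. For every $r>0$ and every finite dimensional subspace $F_0\subset E_2$, there are a finite dimensional subspace $F$ with $F_0\subset F\subset E_2$ and a map $\eta\in C([0,1]\times E,E)$ such that, with $X=E_1\oplus F$:*

1° *$\eta_t(u)=u$ if $t=0$ or $f(u)\le\omega$;*

2° *$\eta_t(u)-u\in X\cap B_T$ for all $t\in[0,1]$ and $u\in E$;*

3° *if $u\in X\cap B_r$ and $f(u)\le M$, then $f(\eta_t(u))\le f(u)$ for all $t$, and $f(\eta_1(u))<\alpha$.*

**Proof:** There is an $\varepsilon\in(0,\alpha-\omega)$ such that
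$$\|f'(u)\|\ge3\varepsilon\quad\text{whenever }\alpha-\varepsilon\le f(u)\le M.\tag{1.9}$$
Otherwise, letting $\varepsilon\to0$, Lemma 1.5(b) would give a critical value in $[\alpha,M]$. Put $T=1+(M-\alpha)/\varepsilon$.

Given $r$ and $F_0$, take $F$ from Lemma 1.6 with $R=r+T$. Let $P$ be the orthogonal projection onto $X$. Choose $N\in\mathbb N$ so large that, with $h=T/N$,
$$f(u+w)\le f(u)+(f'(u),w)+\varepsilon\|w\|\quad\text{if }u,\,u+w\in B_R,\ \|w\|\le h.\tag{1.10}$$
Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,\alpha-\varepsilon]$ and to $1$ on $[\alpha,\infty)$. Define
$$g_t(u)=u-t\,h\,\chi(f(u))\,\frac{Pf'(u)}{\max\{\varepsilon,\|Pf'(u)\|\}},$$
and let $\eta_t$ be the $N$-th iterate of $g_t$. Then $\eta$ is continuous and satisfies 1°. Each step lies in $X$ and has length at most $h$, which gives 2°.

Now let $u$ be as in 3°. Its iterates $u_j=g_t^j(u)$, $0\le j\le N$, all lie in $X\cap B_R$. We claim that if $j<N$ and $f(u_j)\le M$, then
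$$f(u_{j+1})\le f(u_j)-\varepsilon\,t\,h\,\chi(f(u_j)).\tag{1.11}$$
If $\chi(f(u_j))=0$, then $u_{j+1}=u_j$ and the claim is clear. Otherwise (1.7) and (1.9) give $\|Pf'(u_j)\|\ge2\varepsilon$. The step $w=u_{j+1}-u_j$ then has length $t\,h\,\chi(f(u_j))$, and
$$(f'(u_j),w)=-\|Pf'(u_j)\|\,\|w\|\le-2\varepsilon\|w\|.$$
So (1.11) follows from (1.10).

By induction, (1.11) holds for every $j<N$, and $f(u_j)$ is nonincreasing in $j$. Finally, suppose that $t=1$ and $f(u_N)\ge\alpha$. Then $\chi(f(u_j))=1$ for all $j$. Summing (1.11) gives $f(u_N)\le M-\varepsilon T=\alpha-\varepsilon$, a contradiction. ∎

**Proof of Theorem 1.4 for bounded $Q$:** Let $Q\subset B_r$ and $M=\sup_Qf<\infty$. The identity is admissible, so $Q$ meets $S$ and $M\ge\alpha$.

Suppose $f$ has no critical value in $[\alpha,M]$. Apply Proposition 1.8 with $F_0=\operatorname{span}\{v\}$, so that $S\subset X$. By (ii), 1° and 2°, the map $\eta_1$ is admissible. Hence $\eta_1(u)\in S$ for some $u\in Q$. Both $\eta_1(u)$ and $\eta_1(u)-u$ lie in $X$, so $u\in X$. Now 3° gives $f(\eta_1(u))<\alpha$, contrary to (i). ∎

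**Proof of Theorem 0.1:** The set $Q$ is bounded, and Lemma 1.3(a) gives (1.1). Apply the case just proved with $v=0$. ∎

The saddle point theorem [1, Theorem 1.33] follows in the same way.

**Theorem 1.12:** *Let $f\in C^1(E,\mathbb R)$ satisfy $(f_1)$–$(f_3)$. Let $r>0$, $Q=B_r\cap E_2$, $v\in Q$ and $\alpha>\omega$. If $f\ge\alpha$ on $v+E_1$ and $f\le\omega$ on $\partial B_r\cap E_2$, then $f$ has a critical value in $[\alpha,\sup_Qf]$.*

**Proof:** Combine Lemma 1.3(b) with the bounded case of Theorem 1.4. ∎

**Remarks 1.13:** (i) For bounded $Q$, hypothesis $(f_3)$ was used only for sequences along which $f$ converges to a number in $[\alpha,\sup_Qf]$.

(ii) The spectral theorem enters because $L_2$ need not have any eigenvectors. If $L_2$ has finite spectrum, as it does in the proofs of [1, Theorems 2.3 and 3.3], one can take $A=L_2$ in Lemma 1.6.

## §2. The case of unbounded $Q$

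The constant $T$ in Proposition 1.8 does not depend on $r$ or $F_0$. This allows us to join the deformations belonging to successive balls.

**Proof of Theorem 1.4 for arbitrary $Q$:** Suppose $f$ has no critical value in $[\alpha,\infty)$. For $k=0,1,2,\dots$, let
$$M_k=\max\Big\{\alpha,\ \sup_{B_{k+1}}f\Big\},$$
and let $T_k$ be the constant of Proposition 1.8 for $M=M_k$. Put $r_k=k+1+T_{k+1}$.

Apply the proposition successively with $M=M_k$ and $r=r_k$. At the first stage take $F_0=\operatorname{span}\{v\}$, and afterwards take for $F_0$ the space $F$ of the preceding stage. This gives maps $\eta^{(k)}$ and spaces $X_k$ with $S\subset X_0\subset X_1\subset\cdots$.

For $\|u\|=k+s$ with $0\le s\le1$, define
$$G(u)=\eta^{(k)}_{\sigma}\big(\eta^{(k+1)}_{\tau}(u)\big),\qquad \sigma=\min\{1,2-2s\},\quad\tau=\min\{1,2s\}.$$
On a sphere $\|u\|=k\ge1$, both applicable formulas give $\eta^{(k)}_1(u)$, so $G$ is continuous. It fixes $\partial Q$ by 1°. By 2°, $G-I$ maps $B_{k+1}$ into a bounded subset of $X_{k+1}$. Thus $G$ is admissible, and $G(u)\in S$ for some $u\in Q$.

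Take the $k,\sigma,\tau$ belonging to this $u$, and put $w=\eta^{(k+1)}_\tau(u)$. Since $G(u)\in X_k$, property 2° gives first $w\in X_k$ and then $u\in X_{k+1}$. It also gives $\|w\|\le r_k$.

We have $\|u\|\le r_{k+1}$ and $f(u)\le M_k\le M_{k+1}$. So 3° applies to $\eta^{(k+1)}$ at $u$ and yields $f(w)\le M_k$. Consequently 3° also applies to $\eta^{(k)}$ at $w$. If $\sigma=1$, it gives $f(G(u))<\alpha$. Otherwise $\tau=1$, and $f(G(u))\le f(w)<\alpha$. Either conclusion contradicts (i). ∎
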